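# Noise Universality for Sparse Regression in Ultrahigh Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the noise distribution affects the best attainable performance in a linear model with $N$ observations, $p$ covariates, and at most $s$ nonzero coefficients. The covariates may have any known centered law that is sub-Gaussian and nondegenerate in sparse directions. Let $k=s\log\max(p,N)$. For smooth noise and $k=O(N^\omega)$ with $\omega<1/2$, we prove that the minimax probability of exact support recovery, over an arbitrary parameter set, is governed by the Fisher information $I$ alone. To first order, $N$ observations are worth $IN$ observations with standard normal noise. A single rule attains this normal benchmark under every unknown noise distribution, without smoothness or moment conditions. For smooth noise, the same exchange rate holds for identification within a finite parameter set when $\omega<1$. It also holds for the minimax prediction risk over polynomially bounded sets when $k=o(N)$, up to a remainder of order $(k/N)^{3/2}$.

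We then find the limits of this universality for smooth noise. Over problems of limited complexity, which include all tests, the worst-case relative efficiency is the smallest generalized eigenvalue of two Bhattacharyya matrices of order $\lfloor 1/(1-\omega)\rfloor$. Over all finite decision problems with $\omega<1/2$, it is determined by the tails of the scores, and is zero for Cauchy noise relative to normal noise. Our rules are not claimed to be efficient in computation or communication.

*Key words and phrases:* Adaptive estimation, Bhattacharyya matrix, comparison of experiments, Fisher information, heavy-tailed noise, support recovery.

## 1. Introduction

Efficiency is measured by counting observations. In a linear model of fixed dimension, the Fisher information of the noise settles the count, and the resulting bound can be attained without knowing the noise distribution (Stone, 1975; Bickel, 1982). The composite quantile regression of Zou and Yuan (2008) was motivated by such a count, and Gu and Zou (2020) extended it to ultrahigh dimensions. Chen et al. (2023) used a pseudo-response to recast it as least squares. This gave distributed estimation and support recovery under heavy-tailed noise, when an irrepresentable condition holds and $s$ grows more slowly than the cube root of the local sample size.

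The high-dimensional guarantees contain unspecified constants, and efficiency is a statement about those constants. Two questions therefore remain. When the task is support recovery, how many normal observations is one observation with a given noise worth? And can a pseudo-response really turn the problem into a normal one?

There are two standard approaches to the first question. One is to compute the optimal performance under each noise. Sharp formulas of this kind typically require special designs and parameter sets, even under normal noise (Su and Candès, 2016; Reeves et al., 2019; Guo et al., 2024). The other is to prove that the two experiments are asymptotically equivalent. We show that this equivalence fails, and compare the optimal performances directly, without computing either.

We observe independent copies of $(\mathbf x,Y)$, where
$$Y=\mathbf x^{\mathrm T}\boldsymbol\beta+\varepsilon. \tag{1.1}$$
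Here, $\mathbf x\in\mathbb R^p$ has a known law $P$, and $\boldsymbol\beta$ has at most $s$ nonzero entries. The noise $\varepsilon$ is independent of $\mathbf x$ and absorbs the intercept. Its distribution is fixed, whereas $p$, $s$, $P$, and the parameter set may change with $N$. We assume that $P$ is centered, and is sub-Gaussian and nondegenerate in sparse directions. Put $k=s\log\max(p,N)$.

Our answer to the first question is the Fisher information, for every such design and every parameter set, provided that the noise is smooth and $k=O(N^\omega)$ with $\omega<1/2$ (Theorem 1). Attaining this exchange rate requires neither knowledge of the noise nor any condition on it (Theorem 2). For identification and prediction, the rate persists at much larger sparsity (Theorems 1 and 3).

In general, Fisher information is not the whole answer. One more derivative of the noise density becomes relevant at each of $\omega=1/2,2/3,3/4,\ldots$ (Theorem 4). The answer to the second question is negative. For a bounded isotropic design with $s=1$, no transformation turns Cauchy data into normal data, even at the cost of any constant factor in sample size or variance (Theorem 5).

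Section 2 defines efficiency and describes the adaptive rule. Section 3 states the results and relates them to earlier work. Section 4 gives examples, and Section 5 concludes. Complete proofs follow in the Supplementary Material.

We write $c$ and $C$ for positive constants that do not depend on $N$. The Euclidean norm is $|\cdot|_2$, and $\|\cdot\|_l$ is the $L^l$-norm of a random variable. We write $[t]_L$ for $t$ clipped to $[-L,L]$, and $\phi$ for the standard normal density. Noninteger sample sizes are rounded down.

## 2. Efficiency and a Noise-Adaptive Rule

### 2.1 Decision problems

A *problem* consists of the design law $P$, a set $\Theta$ of $s$-sparse vectors, a finite action set $\mathcal A$, and a gain $u:\mathcal A\times\Theta\to[0,1]$. With $n$ observations and known noise density $f$, its *value* is
$$V_n(f)=\sup_{\widehat a}\inf_{\boldsymbol\beta\in\Theta}E\,u(\widehat a,\boldsymbol\beta),$$
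where the supremum is over randomized rules. We measure its complexity by
$$D=\max\Big\{1,\ \sup_{\boldsymbol\beta\in\Theta}\sum_{a\in\mathcal A}u(a,\boldsymbol\beta)\Big\}.$$
Thus, $D$ counts the acceptable answers for one parameter, and can be far smaller than $|\mathcal A|$. The main examples are the following.

(a) *Exact support recovery* has $u(a,\boldsymbol\beta)=1\{a=\mathrm{supp}(\boldsymbol\beta)\}$ and $D=1$, for any $\Theta$. Sign recovery and hypothesis testing also have $D=1$.

(b) *Identification* has a finite $\Theta=\mathcal A$, $u(a,\boldsymbol\beta)=1\{a=\boldsymbol\beta\}$, and $D=1$. It includes signed support recovery with known coefficient magnitudes.

(c) *Approximate support recovery* by sets of size at most $s$ has $\log D=O(k)$. So does *estimation* under any bounded loss, with $s$-sparse actions on a grid whose range and inverse mesh are polynomial in $N$.

Let $\mathcal C$ be a class of sequences of problems along which $N\to\infty$. The efficiency of $f$ relative to $g$ over $\mathcal C$ is
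$$e(f,g;\mathcal C)=\sup\big\{\lambda\ge0:\ V_N(f)\ge V_{\lambda N}(g)-o(1)\text{ for every sequence in }\mathcal C\big\}.$$

For an arbitrary noise distribution $F$, define
$$I(F)=\sup\big\{(E\psi'(\varepsilon))^2/E\psi(\varepsilon)^2:\ \psi\in C_c^1(\mathbb R),\ E\psi(\varepsilon)^2>0\big\}. \tag{2.1}$$
This equals $\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise (Huber and Ronchetti, 2009, Theorem 4.2). We also write $I(f)$.

### 2.2 Pseudo-responses and score experiments

Let $\rho(t)=(1+t^2)^{1/2}$. Our initial estimate from $n_0$ observations is
$$\widehat{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta\ s\text{-sparse}}\sum_{i=1}^{n_0}\rho(Y_i-\mathbf x_i^{\mathrm T}\boldsymbol\beta). \tag{2.2}$$
Unless stated otherwise, we take
$$J=\lceil\log N\rceil,\quad n_0=\lceil N/J\rceil,\quad r=J(k/N)^{1/2},\quad\eta=Jr,$$
and $\Theta_0=\{\boldsymbol\beta\in\Theta:|\boldsymbol\beta-\widehat{\boldsymbol\beta}|_2\le r\}$.

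Fix $d\ge1$ and put $\mathbf m(t)=(t,t^2/2!,\ldots,t^d/d!)^{\mathrm T}$. Let $T\in\mathbb R^d$ be a centered random vector with $|\mathbf m(t)^{\mathrm T}T|\le1/2$ for $|t|\le\eta$. Given $\widehat{\boldsymbol\beta}$, the *score experiment* $\mathcal E_n(T)$ consists of $n$ independent pairs with density
$$1+\mathbf m\big([\mathbf x^{\mathrm T}(\boldsymbol\beta-\widehat{\boldsymbol\beta})]_\eta\big)^{\mathrm T}T,\qquad\boldsymbol\beta\in\Theta_0, \tag{2.3}$$
relative to the product of $P$ and the law of $T$. We call this product the reference law. The value of the problem in this experiment, over $\Theta_0$, is denoted by $v_n(T)$.

The adaptive rule manufactures a score experiment with $d=1$. As in composite quantile regression, it records only the cell into which a residual falls. Divide $[-J,J)$ into intervals of length $J^{-2}$, and treat the complement as one more cell. This gives cells $A_1,\ldots,A_K$, with $K=2J^3+1$. With $Z$ standard normal, set
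$$\chi_l(y)=(1-J^{-1})\,\mathrm{pr}(y+Z/J\in A_l)+(JK)^{-1}.$$
These functions are smooth and positive, and sum to one.

**Algorithm 1.** Noise-adaptive rule.

*Input:* The data, $s$, and the problem $(P,\Theta,\mathcal A,u)$.

1. Compute (2.2) from the first $n_0$ observations, and form the residuals $y_i=Y_i-\mathbf x_i^{\mathrm T}\widehat{\boldsymbol\beta}$ of the others.
2. Average $\chi_l(y_i)$ and $\chi_l'(y_i)$ over the next $n_0$ observations, obtaining $\widehat\pi_l$ and $\widehat\pi_l'$. Let $\widehat T$ equal $\widehat\pi_l'/\widehat\pi_l$ with probability $\widehat\pi_l$.
3. Give each remaining observation a random label, equal to $l$ with probability $\chi_l(y_i)$.
4. Repeat $N-3n_0$ times: draw $l$ from $(\widehat\pi_l)$, take the next unused covariate vector with label $l$, and pair it with the pseudo-response $\widehat\pi_l'/\widehat\pi_l$.
5. Apply a minimax rule of $\mathcal E_{N-3n_0}(\widehat T)$ to these pairs.

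*Output:* The action from Step 5, or an arbitrary action if a step cannot be completed.

The variable $\widehat T$ is centered because $\sum_l\widehat\pi_l'=0$. Step 4 makes the distribution of the pseudo-responses known exactly, which estimating the cell probabilities alone would not do. To avoid questions of measurability, we round $\widehat{\boldsymbol\beta}$, $(\widehat\pi_l)$, and $(\widehat\pi_l')$ to rational vectors within distance $N^{-2}$, preserving the sparsity and the two sums.

## 3. Theoretical Results

We use the following conditions.

**(C1)** $E\mathbf x=0$, and there are constants $c_0,C_0>0$ such that every $2s$-sparse unit vector $\mathbf b$ satisfies $E(\mathbf x^{\mathrm T}\mathbf b)^2\ge c_0$ and $E\exp\{(\mathbf x^{\mathrm T}\mathbf b)^2/C_0\}\le2$.

**(C2)** $k=O(N^\omega)$, where $0<\omega<1$.

**(C3)** $\log D=O(N^{\omega'})$, for some $\omega'\ge0$ with $\omega+2\omega'<1$.

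**(C4)** The noise density $f$ is positive and infinitely differentiable. For every $j\ge0$, the variable $\sup_{|t|\le1}|f^{(j)}(\varepsilon-t)|/f(\varepsilon)$ has moments of all orders. Moreover, $E\log\{f(\varepsilon)/f(\varepsilon+t)\}\le Ct^2$ for all $t$.

Condition (C1) permits discrete and dependent covariates, and involves no irrepresentable condition. Condition (C3) is automatic in examples (a) and (b). In example (c), it holds when $\omega<1/3$, which covers the growth regime of Chen et al. (2023).

Condition (C4) is what we mean by smooth noise. It holds for Student's $t$, Cauchy, logistic, and normal densities, and for finite normal mixtures. In each case, $(\log f)''$ is bounded below. The suprema are bounded in the first three cases, and are at most $Ce^{C|\varepsilon|}$ in the last two.

We begin with the exchange rate.

**Theorem 1.** *Assume (C1), (C2), and (C4), and let $I=I(f)$. Suppose that either*

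*(i) $\omega<1/2$ and (C3) holds, or*

*(ii) the problem is identification.*

*Then, for every fixed $\delta\in(0,1)$,*
$$V_{(1-\delta)IN}(\phi)-o(1)\ \le\ V_N(f)\ \le\ V_{(1+\delta)IN}(\phi)+o(1).$$

Part (i) covers exact support recovery over any beta-min class. Within this range, any sharp sample-size threshold under standard normal noise, whether or not its location is known, yields the threshold under $f$ after division by $I$. The upper bound applies to all rules, and hence to every distributed algorithm.

The lower bound can be attained under arbitrary noise.

**Theorem 2.** *Assume (C1)–(C3) with $\omega<1/2$. For every noise distribution $F$ and every fixed $0<\lambda<I(F)$, the output $\widehat a$ of Algorithm 1 satisfies*
$$\inf_{\boldsymbol\beta\in\Theta}E\,u(\widehat a,\boldsymbol\beta)\ \ge\ V_{\lambda N}(\phi)-o(1).$$

The algorithm depends on neither $F$ nor $\lambda$, although the $o(1)$ term may. The distribution $F$ may be asymmetric, multimodal, discrete, or without a mean. For smooth noise, Theorems 1 and 2 together show that not knowing the noise costs an arbitrarily small fraction of the sample.

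For prediction, let $|\mathbf b|_\Sigma^2=E(\mathbf x^{\mathrm T}\mathbf b)^2$ and
$$R_n(f)=\inf_{\widetilde{\boldsymbol\beta}}\sup_{\boldsymbol\beta\in\Theta}E|\widetilde{\boldsymbol\beta}-\boldsymbol\beta|_\Sigma^2.$$

**Theorem 3.** *Assume (C1), (C4), and $k=o(N)$. Suppose that $\sup_\Theta|\boldsymbol\beta|_2\le N^A$ for a constant $A>0$, and let $I=I(f)$. For every fixed $\delta\in(0,1)$,*
$$R_{(1+\delta)IN}(\phi)-O\{(k/N)^{3/2}\}\ \le\ R_N(f)\ \le\ R_{(1-\delta)IN}(\phi)+O\{(k/N)^{3/2}\}.$$

The remainder is negligible whenever the risk has the usual order $k/N$.

We next determine where universality ends. Let $\mathcal C(\omega)$ contain all sequences satisfying (C1)–(C3) with exponent $\omega$. Define the higher scores and the matrix of Bhattacharyya (1946) by
$$S_j=(-1)^jf^{(j)}(\varepsilon)/f(\varepsilon),\qquad\mathbf B_d(f)=(ES_iS_j)_{1\le i,j\le d}.$$
Under (C4), this matrix is positive definite, because Fourier transformation shows that $f',\ldots,f^{(d)}$ are linearly independent. Note that $\mathbf B_1(f)=I(f)$.

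**Theorem 4.** *Let $f$ and $g$ satisfy (C4), let $0<\omega<1$, and put $d=\lfloor1/(1-\omega)\rfloor$. Then*
$$e\{f,g;\mathcal C(\omega)\}=\min_{\mathbf c\ne0}\frac{\mathbf c^{\mathrm T}\mathbf B_d(f)\mathbf c}{\mathbf c^{\mathrm T}\mathbf B_d(g)\mathbf c}.$$
*The worst case occurs among problems with $s=1$ and $\log p\asymp N^\omega$ that ask which of two groups of covariates contains the support.*

Finally, let $\mathcal C^*(\omega)$ contain all sequences satisfying (C1) and (C2), with no restriction on $D$. Let $S^f$ and $S^g$ be the first scores, each under its own noise law.

**Theorem 5.** *Let $f$ and $g$ satisfy (C4), and let $0<\omega<1/2$. Then*
$$e\{f,g;\mathcal C^*(\omega)\}=\inf_{z\ge0,\ \sigma=\pm1}\frac{E(\sigma S^f-z)_+}{E(\sigma S^g-z)_+},$$
*where ratios with zero denominator are omitted. The worst case occurs with $s=1$, $p\asymp N^3$, and an isotropic design with entries $\pm1$.*

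If $S^f$ is bounded and $g$ is normal, this efficiency is zero. Hence, for that design and any $\lambda>0$, no randomized transformation brings $N$ observations with noise $f$ within $o(1)$ in total variation of $\lambda N$ normal observations, uniformly over $1$-sparse $\boldsymbol\beta$. Theorem 1 therefore cannot be derived from an equivalence of experiments. The design satisfies (C1), but is not uniformly sub-Gaussian in dense directions.

Several lines of work are close to ours. Optimal rank scores attain the Fisher bound for linear contrasts when $p$ grows slowly (Tu et al., 2026). That theory rests on asymptotic normality, and does not address optimal support recovery. Grama and Nussbaum (2002) prove Gaussian equivalence for smooth nonparametric regression, and we follow that literature in localizing by sample splitting. Lou et al. (2024, 2025) construct reductions between Gaussian and non-Gaussian location models, with a noise inflation that grows as the tolerance shrinks.

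Universality through Fisher information is known for mutual information in low-rank matrix models (Lesieur et al., 2015; Krzakala et al., 2016), and for tests of low coordinate degree (Kunisky, 2025). We borrow the idea of replacing one observation at a time. Summing third-order errors would give a term of order $N\eta^3$, and would stop at $\omega=1/3$. Our Lemma 2 has no additive error. It is a bounded-variable analog of the Sudakov–Fernique inequality, and uses the pairwise form of the Hessian of a smooth maximum, as in Chatterjee (2005). The weak-signal expansion used for Theorem 3 is of the type studied by Prelov and van der Meulen (1993).

Comparisons with a limited number of actions, and local comparisons through the law of the score, are developed in Torgersen (1991). Theorems 3, 4, and 5 parallel the more capable, less noisy, and degraded orders of channels (Körner and Marton, 1977; Makur and Polyanskiy, 2018). To our knowledge, the universality of optimal support recovery for general designs, and the regression efficiency formulas of Theorems 4 and 5, are new.

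## 4. Examples

Chen et al. (2023) experiment with standard normal, $t(3)$, and Cauchy noise. The Fisher informations are $1$, $2/3$, and $1/2$. Under Theorem 1, optimal support recovery thus needs, to first order, $1.5$ times as many observations under $t(3)$ noise as under normal noise, and twice as many under Cauchy noise.

For the standard logistic law, $S_1=2U-1$ and $S_2=6U^2-6U+1$, with $U$ uniform on $(0,1)$. Hence, $\mathbf B_2=\mathrm{diag}(1/3,1/5)$. The law $\mathcal N(0,3)$ has the same Fisher information, and $\mathbf B_2=\mathrm{diag}(1/3,2/9)$. The efficiency of the logistic relative to this normal law is as follows.

| Class of problems | Efficiency |
|---|---|
| $\mathcal C(\omega)$, $\omega<1/2$ | $1$ |
| $\mathcal C(\omega)$, $1/2\le\omega<2/3$ | $9/10$ |
| $\mathcal C^*(\omega)$, $\omega<1/2$ | $0$ |

In particular, the exponent $1/2$ in Theorem 1(i) cannot be increased.

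## 5. Conclusion

For smooth noise and known designs satisfying (C1), Fisher information governs support recovery when $\omega<1/2$, and the bound is attainable adaptively. This is so although the experiments need not be asymptotically equivalent.

Three questions remain open. Our counterexamples at $\omega\ge1/2$ concern tests, so exact support recovery with unknown magnitudes may be universal in a larger range. The best growth condition on $D$ is also unknown. Finally, Algorithm 1 uses a subset search and a minimax rule on pooled data. It would be useful to know when the benchmark can be reached with limited computation and communication.

## Supplementary Material

### S1. Preliminaries

We use the following minimax theorem (Strasser, 1985). Consider a dominated experiment with a compact metric action space and a bounded loss that is continuous in the action. A minimax randomized rule exists, and its maximum risk equals the supremum of the Bayes risks over finitely supported priors.

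We say that one experiment *simulates* another if a randomized map sends its law to within $o(1)$ in total variation of the other's, uniformly in the parameter. Its value is then at least the other's, less $o(1)$.

Write $\ell_t(y)=f(y-t)/f(y)$ and $S=(S_1,\ldots,S_d)^{\mathrm T}$. Under (C4), for fixed $d,l$ and uniformly in $|t|\le1$,
$$\|\ell_t(\varepsilon)-1-\mathbf m(t)^{\mathrm T}S\|_l\le C|t|^{d+1},\qquad\|1/\ell_t(\varepsilon)\|_l\le C. \tag{S.1}$$
The first bound is Taylor's theorem. The second follows from $E\ell_t^{-l}=E\ell_{-t}^{l+1}$. We also have $ES=0$.

**Lemma 1.** *Assume (C1). For every noise distribution, there are constants $c,C$ such that, if $z>0$ and $k+z\le cn_0$, then*
$$\mathrm{pr}\{|\widehat{\boldsymbol\beta}-\boldsymbol\beta|_2^2>C(k+z)/n_0\}\le e^{-z}$$
*for every $s$-sparse $\boldsymbol\beta$.*

*Proof.* Let $G(\mathbf b)=n_0^{-1}\sum_i\{\rho(\varepsilon_i-\mathbf x_i^{\mathrm T}\mathbf b)-\rho(\varepsilon_i)\}$. For $L>0$,
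$$\rho(\varepsilon-t)-\rho(\varepsilon)+t\rho'(\varepsilon)\ge\tfrac12(1+4L^2)^{-3/2}t^2\,1\{|\varepsilon|\le L,\ |t|\le L\}.$$
Take $t=\mathbf x^{\mathrm T}\mathbf b$, with $\mathbf b$ $2s$-sparse and $|\mathbf b|_2\le1$. Then $E\{t\rho'(\varepsilon)\}=0$ and $E(t^21\{|t|>L\})\le C|\mathbf b|_2^2/L^2$. A large $L$ gives $EG(\mathbf b)\ge c|\mathbf b|_2^2$.

Because $\rho$ is $1$-Lipschitz, $G-EG$ has increments of sub-Gaussian norm at most $Cn_0^{-1/2}|\mathbf b-\mathbf b'|_2$ on each coordinate subspace of dimension $\min(2s,p)$. Apply Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), and take a union over at most $e^{2k}$ subspaces. With probability at least $1-e^{-z}$,
$$|G(\mathbf b)-EG(\mathbf b)|\le Cr_0\{(k+z)/n_0\}^{1/2}$$
for all $2s$-sparse $\mathbf b$ of a given norm $r_0$.

Choose $r_0\le1$ to be a large multiple of $\{(k+z)/n_0\}^{1/2}$. Then $G>0$ at all these points. Since $G$ is convex, $G(0)=0$, and $G(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\le0$, we must have $|\widehat{\boldsymbol\beta}-\boldsymbol\beta|_2<r_0$. Rounding changes only the constant. ∎

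Under (C2), taking $z=k$ shows that $\boldsymbol\beta\in\Theta_0$ with probability at least $1-1/N$, for large $N$. We condition on such a $\widehat{\boldsymbol\beta}$ and write $\mathbf b=\boldsymbol\beta-\widehat{\boldsymbol\beta}$. The other residuals are $y_i=\varepsilon_i+\mathbf x_i^{\mathrm T}\mathbf b$. For $n=O(N)$ of them, (C1) gives
$$\mathrm{pr}\Big(\max_i|\mathbf x_i^{\mathrm T}\mathbf b|>\eta\Big)\le2ne^{-cJ^2}\to0. \tag{S.2}$$

### S2. A comparison inequality

For a vector $w$, write $|w|_q=(\sum_a|w_a|^q)^{1/q}$.

**Lemma 2.** *Let $(\xi_a)$ and $(\xi_a')$ be finite families of centered variables bounded in absolute value by $\zeta\le1/2$, and let $q\ge2$. Suppose that*
$$E(\xi_a-\xi_{a'})^2\ge e^{36q\zeta}E(\xi_a'-\xi_{a'}')^2\quad\text{for all }a,a'.$$
*Then, for all constants $w_a\ge0$,*
$$E\big|\big(w_a(1+\xi_a)\big)_a\big|_q\ \ge\ E\big|\big(w_a(1+\xi_a')\big)_a\big|_q.$$

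*Proof.* Assume $w\ne0$. For $0\le z\le1$, put
$$\Psi(z)=\big|\big(w_a(1+z\xi_a)\big)_a\big|_q,\qquad p_a(z)=\{w_a(1+z\xi_a)/\Psi(z)\}^q.$$
Differentiating twice gives
$$\Psi''(z)=\frac{q-1}2\,\Psi(z)\sum_{a,a'}p_a(z)p_{a'}(z)\frac{(\xi_a-\xi_{a'})^2}{(1+z\xi_a)^2(1+z\xi_{a'})^2}.$$
The quantities $1+z\xi_a$ and $\Psi(z)/\Psi(0)$ lie in $[e^{-2\zeta},e^{2\zeta}]$. Each $p_a(z)$ is within a factor $e^{4q\zeta}$ of $p_a(0)$. Thus, $\Psi''(z)$ is within a factor $e^{18q\zeta}$ of $\Psi''(0)$.

Because $E\Psi'(0)=0$, Taylor's formula shows that $E\Psi(1)-|w|_q$ is within the same factor of
$$\frac{q-1}4\,|w|_q\sum_{a,a'}p_a(0)p_{a'}(0)\,E(\xi_a-\xi_{a'})^2.$$
The same holds for $\xi'$, with the same weights $p_a(0)$. Comparing the two bounds proves the claim. ∎

Under (C2) and (C3), fix $\gamma>0$ with $\omega+2\omega'+4\gamma<1$.

**Proposition 1.** *Assume (C2) and (C3), and fix $d$ and $\kappa>0$. Let $T,T'\in\mathbb R^d$ be centered, with norms at most $2N^\gamma$, and let $n_1,n_2\asymp N$. Suppose that*
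$$n_1E(\mathbf c^{\mathrm T}T)^2\ge(1+\kappa)\,n_2E(\mathbf c^{\mathrm T}T')^2\quad\text{for all }\mathbf c\in\mathbb R^d. \tag{S.3}$$
*Then $v_{n_1}(T)\ge v_{n_2}(T')-o(1)$, uniformly in $\widehat{\boldsymbol\beta}$, $T$, and $T'$. For identification, (S.3) is needed only for $\mathbf c=\mathbf m(t)-\mathbf m(t')$ with $|t|,|t'|\le\eta$.*

*Proof.* We first equalize the sample sizes. Let $n=2(n_1+n_2)$. Let $U$ and $U'$ be Bernoulli variables, independent of everything else, with means $(1-\kappa')n_1/n$ and $(1+\kappa')n_2/n$, where $\kappa'>0$ is small.

The experiment $\mathcal E_{n_1}(T)$ simulates $\mathcal E_n(UT)$. Use an observed pair when $U=1$, and a fresh pair $(\mathbf x,0)$ with $\mathbf x\sim P$ otherwise. The supply suffices with probability tending to one.

Likewise, $\mathcal E_n(U'T')$ simulates $\mathcal E_{n_2}(T')$. Draw $U'$ from its reference law given $U'T'$, and keep the first $n_2$ pairs with $U'=1$. After renaming, we may therefore assume that $n_1=n_2=n$ and that (S.3) holds with $\kappa/2$.

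Fix a finitely supported prior $\Pi$ on $\Theta_0$, and put $\mu_i(\boldsymbol\beta)=[\mathbf x_i^{\mathrm T}(\boldsymbol\beta-\widehat{\boldsymbol\beta})]_\eta$. The Bayes value of $\mathcal E_n(T)$ is $\mathcal V=E\max_aW_a$, where the expectation is under the reference law and
$$W_a=\sum_{\boldsymbol\beta}\Pi(\boldsymbol\beta)u(a,\boldsymbol\beta)\prod_{i=1}^n\{1+\mathbf m(\mu_i(\boldsymbol\beta))^{\mathrm T}T_i\}.$$
Define $W'$ and $\mathcal V'$ in the same way from $T'$. Take $q=N^{\omega'+\gamma}$.

Replace $T_i'$ by $T_i$, one index at a time. Given the design and all other score variables, the quantity indexed by $a$ changes from $w_a(1+\mathbf c_a^{\mathrm T}T_i')$ to $w_a(1+\mathbf c_a^{\mathrm T}T_i)$. Here, $w_a\ge0$, and we discard actions with $w_a=0$. The vector $\mathbf c_a$ is a weighted average of the $\mathbf m(\mu_i(\boldsymbol\beta))$, so $|\mathbf c_a|_2\le2\eta$. For identification, $\mathbf c_a=\mathbf m(\mu_i(a))$.

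With $\zeta=4\eta N^\gamma$, we have
$$q\zeta=O\big(J^2N^{\omega'+2\gamma+(\omega-1)/2}\big)\to0.$$
Thus, Lemma 2 applies at every replacement, and $E|W|_q\ge E|W'|_q\ge\mathcal V'$.

Next, $|W|_q\le(\max_aW_a)^{1-1/q}(\sum_aW_a)^{1/q}$ and $E\sum_aW_a\le D$. Hölder's inequality gives
$$\mathcal V'\le\mathcal V^{1-1/q}D^{1/q}\le(\mathcal V+1/q)D^{1/q}=\mathcal V+o(1),$$
uniformly in $\Pi$. The minimax theorem completes the proof. ∎

**Lemma 3.** *Assume (C1)–(C4), and let $d=\lfloor1/(1-\omega)\rfloor$. Let $\bar S$ be the centered version of $S1\{|S|_2\le N^\gamma\}$. Then $\mathrm{cov}(\bar S)\to\mathbf B_d(f)$. For $n=O(N)$, the experiment $\mathcal E_n(\bar S)$ and $n$ observations from (1.1) simulate each other over $\Theta_0$.*

*Proof.* Since $S$ has all moments, $\|S-\bar S\|_2=O(N^{-2})$. This gives the covariance limit.

For $|t|\le\eta$, we have $|\mathbf m(t)^{\mathrm T}\bar S|\le1/2$. By (S.1), the $\chi^2$-divergence of $\ell_tf$ from $\{1+\mathbf m(t)^{\mathrm T}\bar S\}f$ is $O(\eta^{2d+2}+N^{-4})$. This is $o(1/N)$, because $(d+1)(1-\omega)>1$.

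By (S.2), the pairs $(\mathbf x_i,y_i)$ are therefore jointly within $o(1)$ in total variation of independent pairs with density $1+\mathbf m([\mathbf x^{\mathrm T}\mathbf b]_\eta)^{\mathrm T}\bar S(y)$ relative to $P\otimes f$. In the latter model, $(\mathbf x,\bar S(y))$ is sufficient and has law (2.3). ∎

### S3. Proofs of Theorems 1 and 2

Assume (C1)–(C3), let $f$ and $g$ satisfy (C4), and take $d$ as in Lemma 3. We first show that, for $\lambda>0$,
$$\mathbf B_d(f)-\lambda\mathbf B_d(g)\text{ is positive definite}\quad\Longrightarrow\quad V_N(f)\ge V_{\lambda N}(g)-o(1). \tag{S.4}$$
Let $\bar S^f$ and $\bar S^g$ be the vectors of Lemma 3. Under noise $f$, compute $\widehat{\boldsymbol\beta}$, simulate $\mathcal E_{N-n_0}(\bar S^f)$ from the other observations, and apply its minimax rule. Given $\boldsymbol\beta\in\Theta_0$, the expected gain is at least
$$v_{N-n_0}(\bar S^f)-o(1)\ \ge\ v_{\lambda N}(\bar S^g)-o(1)\ \ge\ V_{\lambda N}(g)-o(1).$$
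The first inequality is Proposition 1. The second uses Lemma 3 and $\Theta_0\subseteq\Theta$. Lemma 1 now gives (S.4).

*Proof of Theorem 1.* In case (i), $d=1$, so the hypothesis of (S.4) is $\lambda<I(f)/I(g)$.

In case (ii), $D=1$, so (C3) holds. Moreover,
$$\mathbf m(t)-\mathbf m(t')=(t-t')\{(1,0,\ldots,0)^{\mathrm T}+O(\eta)\},\qquad|t|,|t'|\le\eta.$$
Hence, $\lambda<I(f)/I(g)$ gives (S.3) for these vectors, and the same argument yields the conclusion of (S.4).

Taking $g=\phi$ proves the lower bound. The conditions involve $N$ only through its order. We may thus exchange $f$ and $\phi$, starting from sample size $(1+\delta)IN$, to obtain the upper bound. ∎

*Proof of Theorem 2.* Put $\pi_l(t)=E\chi_l(\varepsilon+t)$, $\pi_l=\pi_l(0)$, $\pi_l'=E\chi_l'(\varepsilon)$, and $I_J=\sum_l(\pi_l')^2/\pi_l$. We write $\widetilde O$ for a bound up to a power of $J$. Each of $1/\chi_l$, $\chi_l'$, and $\chi_l''$ is uniformly $\widetilde O(1)$.

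*Step 1: The labels retain the information.* Fix $\psi\in C_c^1$. Let $c_l$ be its value at the left endpoint of $A_l$, with $c_l=0$ on the unbounded cell. For large $J$, the resulting step function is within $O(J^{-2})$ of $\psi$. The derivative of the density of $Z/J$ has $L^1$-norm $O(J)$. It follows that $\sum_lc_l\chi_l'\to\psi'$ and $\sum_lc_l^2\chi_l\to\psi^2$ uniformly.

The Cauchy–Schwarz inequality gives $(\sum_lc_l\pi_l')^2\le I_J\sum_lc_l^2\pi_l$. By (2.1), $\liminf I_J\ge I(F)$.

We have $E|\mathbf x^{\mathrm T}\mathbf b|\le Cr$ and $N^{-1/2}\le r$. By Hoeffding's inequality, with probability tending to one,
$$\max_l\big(|\widehat\pi_l-\pi_l|+|\widehat\pi_l'-\pi_l'|\big)=\widetilde O(r).$$
We condition on such estimates. Then $|\widehat T|=\widetilde O(1)$ and $E\widehat T^2=I_J+o(1)$.

*Step 2: The algorithm simulates a score experiment.* The covariate vectors carrying label $l$ are independent, with density $\pi_l(\mathbf x^{\mathrm T}\mathbf b)/E\pi_l(\mathbf x^{\mathrm T}\mathbf b)$ relative to $P$. Their expected number exceeds the expected demand by $n_0\pi_l-\widetilde O(Nr)\ge NJ^{-C}$. By Hoeffding's inequality, no label runs out, with probability tending to one. We may therefore treat each supply as infinite.

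The output pairs are then independent. Because $E\mathbf x=0$, Taylor's theorem shows that the density of $(\mathbf x,l)$ relative to $P\otimes\widehat\pi$ is
$$\frac{\pi_l(\mathbf x^{\mathrm T}\mathbf b)}{E\pi_l(\mathbf x^{\mathrm T}\mathbf b)}=1+[\mathbf x^{\mathrm T}\mathbf b]_\eta\frac{\widehat\pi_l'}{\widehat\pi_l}+\Delta_l(\mathbf x),\qquad\|\Delta_l\|_2=\widetilde O(r^2).$$
The $\chi^2$-divergence from (2.3) is thus $\widetilde O(r^4)$ per pair. This is $o(1/N)$, because $\omega<1/2$.

*Step 3: Comparison.* By Step 2, the conditional expected gain is at least $v_{N-3n_0}(\widehat T)-o(1)$. By Step 1, (S.3) holds for $\widehat T$ and $\bar S^\phi$ with $n_2=\lambda N$. Proposition 1 and Lemma 3 bound this gain below by $V_{\lambda N}(\phi)-o(1)$. All bounds are uniform in $\boldsymbol\beta$. ∎

### S4. Proof of Theorem 3

We write $\mathrm{MI}$ for mutual information.

**Lemma 4.** *Assume (C4). Every finitely valued variable $t$ independent of $\varepsilon$ satisfies*
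$$\big|\mathrm{MI}(t;t+\varepsilon)-\tfrac12I(f)\,\mathrm{var}(t)\big|\le C(Et^6)^{1/2}.$$

*Proof.* First suppose $|t|\le1$. By (S.1), the average of $\ell_t$ over $t$ is $1+(Et)S_1$, plus a remainder of $L^3$-norm $O(Et^2)$. For $z\ge0$,
$$|z\log z-z+1-(z-1)^2/2|\le|z-1|^3.$$
Hence, the Kullback–Leibler divergence of the law of $t+\varepsilon$ from $f$ is $I(f)(Et)^2/2+O(E|t|^3)$. This applies to constant $t$ as well. Mutual information is the average divergence less the divergence of the mixture, so the claim holds with error $O(E|t|^3)$.

In general, let $U=1\{|t|>1\}$. Conditioning on $U$ changes the mutual information by at most the entropy of $U$, which is at most $2(EU)^{1/2}\le2(Et^6)^{1/2}$. By the last part of (C4), the event $U=1$ contributes at most $CE(t^2U)$ to the conditional information. Also, $\mathrm{var}(t)$ differs from $\mathrm{pr}(U=0)\,\mathrm{var}(t\mid U=0)$ by at most $CE(t^2U)$. Since $E(t^2U)\le E|t|^3$, the first case applied given $U=0$ finishes the proof. ∎

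Let $f$ and $g$ satisfy (C4), write $I_f$ and $I_g$ for their informations, and let $\lambda<I_f/I_g$. As in Theorem 1, it suffices to prove
$$R_N(f)\le R_{\lambda N}(g)+O\{(k/N)^{3/2}\}. \tag{S.5}$$
Choose $\kappa>0$ with $(1-2\kappa)I_f>\lambda I_g$. In this proof, take $n_0=\lceil\kappa N\rceil$ and $r=C(k/N)^{1/2}$. By Lemma 1, a large $C$ ensures that $\mathrm{pr}(\boldsymbol\beta\notin\Theta_0)\le N^{-2A-2}$.

Fix a finitely supported prior on $\Theta_0$. Consider $i$ observations with noise $f$ together with $j$ observations with noise $g$. Let $H(i,j)$ be their mutual information with $\boldsymbol\beta$, and let $M(i,j)$ be the Bayes prediction risk. The function $M$ is nonincreasing in each argument and is at most $Cr^2$.

Apply Lemma 4 to one more observation, given its covariate vector and the earlier data. The expected conditional variance of $\mathbf x^{\mathrm T}\mathbf b$ is $M(i,j)$, and $E(\mathbf x^{\mathrm T}\mathbf b)^6\le Cr^6$. Therefore,
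$$\begin{aligned}H(i+1,j)-H(i,j)&=\tfrac12I_fM(i,j)+O(r^3),\\ H(i,j+1)-H(i,j)&=\tfrac12I_gM(i,j)+O(r^3).\end{aligned} \tag{S.6}$$

The new observation thus carries conditional information $O(r^2)$. By Pinsker's inequality, replacing it with a draw from its predictive law changes the joint distribution by $O(r)$ in total variation. The loss of a posterior mean is $O(r^2)$. Consequently, $M$ changes by $O(r^3)$ between neighboring lattice points.

For $i\le N$, put $j(i)=\lfloor iI_f/I_g\rfloor$. Join $(i,0)$ to $(0,j(i))$ by a lattice path $(i_l,j_l)$ of $O(N)$ steps along which $z_l=I_f(i_l-i)+I_gj_l$ stays bounded. By (S.6) and summation by parts,
$$H(0,j(i))-H(i,0)=\tfrac12\sum_lM(i_l,j_l)(z_{l+1}-z_l)+O(Nr^3)=O(Nr^3).$$
Apply this at $i'=\lfloor(1-2\kappa)N\rfloor$ and $i''=N-n_0$, and subtract. Using (S.6) on the two axes and the monotonicity of $M$, we obtain
$$I_f(i''-i')M(i'',0)\le I_g\{j(i'')-j(i')\}M(0,j(i'))+O(Nr^3).$$
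The two coefficients have order $N$ and differ by $O(1)$, and $j(i')\ge\lambda N$ for large $N$. Hence,
$$M(N-n_0,0)\le R_{\lambda N}(g)+O(r^3),$$
uniformly in the prior.

By the minimax theorem, some estimator based on the last $N-n_0$ observations meets this bound throughout $\Theta_0$, with values in the closed convex hull of $\Theta_0$. If $\Theta_0$ is empty, return a fixed point of $\Theta$. When $\boldsymbol\beta\notin\Theta_0$, the loss is $O(N^{2A})$, which contributes $O(N^{-2})$ to the risk. This proves (S.5). ∎

### S5. Proof of Theorem 4

The lower bound on the efficiency is (S.4). For the upper bound, fix $\mathbf c\ne0$ and $\lambda>0$. We construct a sequence in $\mathcal C(\omega)$ such that, for a constant $h>0$ and with $\Phi$ the standard normal distribution function,
$$V_N(f)\to\Phi\big[h\{\mathbf c^{\mathrm T}\mathbf B_d(f)\mathbf c\}^{1/2}\big],\qquad V_{\lambda N}(g)\to\Phi\big[h\{\lambda\mathbf c^{\mathrm T}\mathbf B_d(g)\mathbf c\}^{1/2}\big]. \tag{S.7}$$
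This excludes every $\lambda$ above the stated minimum.

*The problem.* Let $\tau=N^{(\omega-1)/2}$, so that $N^{1/2}\tau^d\ge1$. Let $w$ be the polynomial of degree at most $d$ with
$$\int_{-1}^1w(t)\,dt=0,\qquad\frac12\int_{-1}^1t^jw(t)\,dt=\frac{h\,j!\,c_j}{N^{1/2}\tau^j},\quad j=1,\ldots,d.$$
On $[-1,1]$, we have $|w|\le Ch/(N^{1/2}\tau^d)\le1/2$ when $h$ is small.

The covariates are a uniform random sign $x_0$ and two groups, labeled $+$ and $-$, each of size $M=\lceil\exp(C_1N^\omega)\rceil$. Given $x_0$, the other coordinates are independent, and those in group $\pm$ have density $(1\pm x_0w)/2$ on $[-1,1]$. They are marginally uniform, and all covariances between distinct coordinates are $O(h)$. Thus, (C1) holds with $s=1$ for small $h$, and $k\asymp N^\omega$.

Let $\Theta$ consist of the vectors $\tau\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector in either group. The task is to name the group, so $D=1$. The problem is invariant under permutations within groups, and under exchanging the groups while changing the sign of $x_0$. An invariant Bayes rule for the uniform prior has constant gain, so the value equals the Bayes value for that prior.

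*Averaging over a group.* Consider $n=O(N)$ observations with noise $f$, and work under the law for $\boldsymbol\beta=0$. The likelihood ratio of $\tau\mathbf e_j$ is $L_j=\prod_i\ell_{\tau x_{ij}}(Y_i)$. Given $(x_{i0},Y_i)_{i\le n}$, the $L_j$ in group $\pm$ are independent, with common mean
$$L_\pm=\prod_{i=1}^n\{\bar\ell(Y_i)\pm x_{i0}\Delta(Y_i)\},\qquad\bar\ell=\frac12\int_{-1}^1\ell_{\tau t}\,dt,\quad\Delta=\frac12\int_{-1}^1\ell_{\tau t}\,w(t)\,dt.$$
By (S.1), $EL_j^2\le(1+C\tau^2)^n\le\exp(C'N^\omega)$. For $C_1>C'$, the average of the $L_j$ in group $\pm$ differs from $L_\pm$ by $o(1)$ in $L^2$. Up to $o(1)$, the value is therefore the Bayes success probability for testing $L_+$ against $L_-$.

*The limiting test.* By (S.1) and the choice of $w$, in every $L^l(f)$,
$$\bar\ell=1+O(\tau),\qquad N^{1/2}\Delta=h\,\mathbf c^{\mathrm T}S+O(\tau).$$
Jensen's inequality and (S.1) also bound all negative moments of $\bar\ell$.

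Put $Z_i=x_{i0}\Delta(Y_i)/\bar\ell(Y_i)$, so that $|Z_i|\le1/2$. Under the hypothesis $\pm$, we have $EZ_i=\pm EZ_i^2$. Moreover, $NEZ_i^2\to h^2\mathbf c^{\mathrm T}\mathbf B_d(f)\mathbf c$ and $NE|Z_i|^3\to0$. Thus,
$$\log(L_+/L_-)=2\sum_iZ_i+o_p(1).$$
Lyapunov's central limit theorem gives the first limit in (S.7). The second follows in the same way, with $C_1$ large enough for both noise laws. ∎

### S6. Proof of Theorem 5

Denote the stated infimum by $e_*$.

*Lower bound.* Let $0<\lambda<e_*$ and $n=\lceil2(1+\lambda)N\rceil$. Take Bernoulli variables $U$ and $U'$, independent of the noise, with means $\alpha=(1-\kappa)N/n$ and $\alpha'=(1+\kappa)\lambda N/n$. Choose $\kappa>0$ so small that $\alpha'\le e_*\alpha$. With $\varepsilon\sim f$ and $\varepsilon'\sim g$, put $T=US^f(\varepsilon)$ and $T'=U'S^g(\varepsilon')$.

For $z\ge0$, the definition of $e_*$ gives $E(\pm T'-z)_+\le E(\pm T-z)_+$. Both variables are centered, so $E(T'-z)_+\le E(T-z)_+$ for every real $z$. That is, $T'$ precedes $T$ in the convex order. Strassen's (1965) theorem then provides a coupling with $E(T\mid T')=T'$.

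Extend the coupling by drawing $(U,\varepsilon)$ given $T$, and $(U',\varepsilon')$ given $T'$, conditionally independently. Then $E(T\mid U',\varepsilon')=T'$. Use the conditional law of $(U',\varepsilon')$ given $(U,\varepsilon)$ as a randomized map.

An input with likelihood ratio $L_t=1+U(\ell_t^f-1)$ produces an output with likelihood ratio $E(L_t\mid U',\varepsilon')$. By (S.1), both this ratio and the target $L_t'=1+U'(\ell_t^g-1)$ equal $1+tT'$, up to $O(t^2)$ in $L^4$. Since $\|1/L_t'\|_2\le C$, their $\chi^2$-divergence is $O(t^4)$. This is $o(1/N)$ for $|t|\le\eta$.

Apply the map to $n$ rows, keeping the covariates unchanged. Use an observed pair $(\mathbf x_i,y_i)$ when $U=1$, and a draw from $P\otimes f$ otherwise. With probability tending to one, at most $N-n_0$ observed pairs are needed, and at least $\lambda N$ output rows have $U'=1$. By (S.2), these rows simulate $\lambda N$ observations with noise $g$ over $\Theta_0$. Lemma 1 gives $V_N(f)\ge V_{\lambda N}(g)-o(1)$ for every gain.

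*Upper bound.* Let $\lambda>e_*$. Then
$$E(S^f-z)_+<\lambda E(S^g-z)_+ \tag{S.8}$$
for some $z\ge0$, or the same holds for the negated scores. In the second case, replace $G_j$ below by $-G_j$.

Let $M\asymp N^3$ be a power of two. Delete the constant column from the Sylvester–Hadamard matrix of order $M$, and let $P$ be uniform on its rows. Then $p=M-1$, $E\mathbf x=0$, and $E\mathbf x\mathbf x^{\mathrm T}$ is the identity. Conditions (C1) and (C2) hold with $s=1$. Any two rows satisfy
$$\mathbf x^{\mathrm T}\mathbf x'=M\,1\{\mathbf x=\mathbf x'\}-1. \tag{S.9}$$

Put the uniform prior on $\Theta=\{\sigma hN^{-1/2}\mathbf e_j:\sigma=\pm1,\ j\le p\}$, where $0<h\le1$. An action is a set $a$ of at most $(1+\lambda)N$ rows. For a constant $L\ge1$, define the bounded gain
$$\widetilde u(a;\sigma,j)=\sigma[G_j(a)]_L-zh|a|/N,\qquad G_j(a)=N^{-1/2}\sum_{\mathbf x\in a}x_j.$$

Consider $n\le(1+\lambda)N$ observations with noise $f$, and work under $\boldsymbol\beta=0$. Put $Z_j=N^{-1/2}\sum_ix_{ij}S^f(Y_i)$, so that $EZ_j^4\le C$.

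The likelihood ratio of $(\sigma,j)$ is a product $\prod_i(1+\xi_i)$, where the $\xi_i$ are independent and centered, with variances $O(h^2/N)$. In its expansion, the terms of degree at least two have total $L^2$-norm $O(h^2)$. By (S.1), the ratio therefore equals $1+\sigma hZ_j$, up to $O(h^2)$ in $L^2$. The Bayes gain of any rule $\widehat a$ is thus
$$hE\Big\{\frac1p\sum_j[G_j(\widehat a)]_LZ_j-\frac{z|\widehat a|}N\Big\}+O(Lh^2).$$

By (S.9), $p^{-1}\sum_jG_j(a)^2\le C$ for every action. Hence, at most a fraction $C/L^2$ of the indices are clipped. By Hölder's inequality, removing the clipping changes the average by at most $CL^{-1/2}(p^{-1}\sum_jZ_j^4)^{1/4}$. Again by (S.9),
$$\frac1p\sum_jG_j(a)Z_j=\frac1N\sum_{i:\mathbf x_i\in a}S^f(Y_i)+O\Big(\frac1M\sum_i|S^f(Y_i)|\Big).$$

The sampled rows are distinct with probability tending to one, independently of the scores. On that event, $\sum_{i:\mathbf x_i\in a}S^f(Y_i)-z|a|$ is maximized by selecting the observed rows whose scores exceed $z$. The Bayes value is therefore
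$$h\big\{(n/N)E(S^f-z)_++O(L^{-1/2})+O(Lh)+o(1)\big\}.$$
The same formula holds for $g$. Choose $L$ large and then $h$ small. By (S.8), the Bayes value for $\lambda N$ observations under $g$ exceeds that for $N$ observations under $f$ by a positive constant.

It remains to turn this into a gap between minimax values. Rescale $\widetilde u$ affinely to take values in $[0,1]$. Let $u_g(\boldsymbol\beta)$ be the expected gain at $\boldsymbol\beta$ of a Bayes rule under $g$, and set
$$u(a,\boldsymbol\beta)=\{1+\widetilde u(a,\boldsymbol\beta)-u_g(\boldsymbol\beta)\}/2.$$
That rule shows that $V_{\lambda N}(g)\ge1/2$. The uniform prior shows that $V_N(f)\le1/2-c$ for large $N$. Hence, the efficiency is at most $e_*$. ∎
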